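\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Usfer}{\mathbb S}
\newcommand{\Rot}{\mathbf{SO}}
\newcommand{\Kc}{\mathcal K}
\newcommand{\IE}{\mathcal{IE}}
\newcommand{\VOP}{\mathtt{VOP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

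\begin{document}

\title{On a sharp inclusion inequality for rotated cones with applications
to the probability of ideal solvability in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the objective of a vector optimization problem is composed with a random
rotation, how likely is an ideal efficient solution to exist? For every
nonconstant objective with a closed set of attainable values, this probability
is shown to be at most twice the solid angle of the ordering cone. For solid
cones other than half-spaces, the bound is attained exactly when the attainable
values form a compact subset of a line. For cones of solid angle at most $1/4$,
the relative gap from the bound is determined up to absolute constants. These
results rest on an inequality of spherical integral geometry: a randomly rotated
convex cone $A$ lies in a convex cone $C$ with probability at most twice the
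product of the solid angles of $C$ and of the dual of $A$. The inequality is
proved together with its equality cases and a two-sided, dimension-free
stability estimate.
\end{abstract}

\noindent{\bf Keywords:} Set-valued inclusion, ideal efficient solution,
parametric vector optimization, random rotation, inclusion measure, solid angle.

\section{Introduction}

Let $R$ be a nonempty set, let $g:R\longrightarrow\R^m$ be a mapping, with
$m\ge 2$, and let $C\subset\R^m$ be a closed, convex cone. Taking a rotation
$O\in\Rot(m)$ as a parameter, consider the problems
$$
  C\hbox{-}\min\ Og(x)\quad\hbox{subject to}\quad x\in R. \leqno(\VOP_O)
$$
A feasible point is an ideal efficient solution if its value precedes all the
attainable values in the order induced by $C$. The solution mapping is therefore
defined by a set-valued inclusion:
$$
  \IE(O)=\{x\in R:\ O(g(R)-g(x))\subseteq C\}.
$$

The existence of ideal solutions was studied in \cite{Flor02}, and their local
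stability in \cite{Uder23}. In \cite{Uder24}, Uderzo uses global solvability and
implicit function theorems for set-valued inclusions to obtain conditions under
which ideal solutions exist for all values of a parameter. Rotations are a
recurring test family in that paper, and they also supply its example of failure.
When a right isosceles triangle is rotated in the plane ordered by $\R^2_+$, an
ideal solution exists for only one quarter of the angles (see
\cite[Example 4.2]{Uder24}, which is taken from \cite{Uder23}).

That example prompts a question which does not seem to have been raised:
\emph{over all objectives and feasible regions, how large can $\dom\IE$ be?}
Let $\mu$ be the Haar probability measure on $\Rot(m)$, and let $\omega(C)$ be
the fraction of the unit sphere lying in $C$. If $g$ is not constant, a given
feasible point is ideal with probability at most $\omega(C)$. However, $g(R)$ may
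have arbitrarily many corners, and their contributions add up. The answer found
here is that all of them together never outweigh the two ends of a segment.
Whenever $g(R)$ is closed and is not a singleton,
\begin{equation}\label{in:introideal}
  \mu(\dom\IE)\le 2\,\omega(C).
\end{equation}
No convexity or regularity of $g$ and $R$ is involved. Theorem \ref{thm:ideal}
also identifies the extremal problems and shows that near-extremality is
governed by the two sharpest corners of $g(R)$.

The estimate (\ref{in:introideal}) comes from the following inequality, valid
for all closed, convex cones $A\ne\{0\}$ and $C\ne\R^m$:
\begin{equation}\label{in:introcone}
  \mu\{O:\ OA\subseteq C\}\le 2\,\omega(C)\,\omega(A^*),
\end{equation}
where $A^*$ is the dual cone of $A$. The probability that a randomly rotated cone
\emph{meets} another one is given by the conic kinematic formula (see
\cite{SchWei08,AmLoMcTr14}). Inclusion is not covered by that formula. Its study
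goes back to Hadwiger's containment problem, and has led to sufficient conditions
for containment and to estimates of the inclusion measure, chiefly in Euclidean
spaces and on surfaces of constant curvature (see \cite{Sant76,Zhan94,Zhou94}).
When $C$ is an orthant, its reflection symmetries yield (\ref{in:introcone}), and
a stronger bound follows from \cite{BaCoLeMa11}. A Gaussian analogue for acute
cones can be deduced from \cite{Neem14}. Both cases are discussed at the end of
Section \ref{Sect:3}. For general cones, (\ref{in:introcone}) and its
quantitative form (Theorem \ref{thm:stab}) appear to be new.

The proofs borrow two devices. One is the decomposition of a convex set into
segments normal to its boundary, as in Heintze and Karcher \cite{HeiKar78}. The
other is radial comparison about the center of an inscribed ball, as in Bezdek
and Schneider \cite{BezSch10} and in Akopyan and Karasev
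\cite[Section 6]{AkoKar12}. Here the first is applied to $C$ and the second to
$A^*$. They are linked by testing the inclusion against a single facet of $C$,
namely the one nearest to the rotated axis of $A$.

The paper is arranged as follows. Section \ref{Sect:2} introduces the geometric
quantities in use and states the known results on which the proofs rely.
Section \ref{Sect:3} establishes the inclusion inequalities.
Section \ref{Sect:4} applies them to $(\VOP_O)$ and to the persistence of ideal
solvability under perturbations of the objective.

As for notation, $\R^m$ carries its Euclidean structure, with closed unit ball
$\Uball$ and unit sphere $\Usfer$, and matrices carry the operator norm. For
$S\subseteq\R^m$, the symbols $\inte S$, $\bd S$ and $\conv S$ have their usual
meaning, and $S^*=\{\xi:\ \ip{\xi}{y}\ge 0\ \ \forall y\in S\}$. The uniform
probability measure on $\Usfer$ is $\sigma$, and that on $\Usfer\cap e^\perp$,
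for $e\in\Usfer$, is $\sigma_e$. Both are regarded as measures on $\R^m$. The
standard Gaussian measure of a Euclidean space is $\gamma$, while $\varphi$ and
$\Phi$ are the standard normal density and distribution function. Sublevel sets
are written $[h\le y]$, and $t_+=\max\{t,0\}$. Finally,
$\dom\IE=\{O:\ \IE(O)\ne\varnothing\}$.

\section{Preliminaries}\label{Sect:2}

Let $\Kc$ be the class of closed, convex cones in $\R^m$ that have nonempty
interior and differ from $\R^m$. Its members need not be pointed, but their duals
are pointed and nonzero.

\begin{definition}[{\bf Angle, deficit and boundary index}]
For $C\in\Kc$, set
$$
  \omega(C)=\sigma(C),\qquad
  \beta(C)=\frac{\mathcal H^{m-1}(\Uball\cap\bd C)}{\mathcal H^{m-1}(\Uball\cap e^\perp)},
$$
where $e\in\Usfer$ is arbitrary and $\mathcal H^{m-1}$ is the Hausdorff measure.
The \emph{deficit} and the \emph{boundary index} of $C$ are, respectively,
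$$
  \delta(C)=1-2\omega(C),\qquad \kappa(C)=\frac{\beta(C)}{2\omega(C)}-1.
$$
\end{definition}

One has $0\le\delta(C)<1$, and $\delta(C)=0$ exactly when $C$ is a half-space.

\begin{example}\label{ex:cones}
(i) If two nonzero vectors $x_1,x_2$ form an angle $\alpha\in[0,\pi)$, the wedge
$\{x_1,x_2\}^*$ has $\delta=\alpha/\pi$ and $\beta=1$.

(ii) The orthant $\R^m_+$ has $\omega=2^{-m}$ and $\beta=m2^{1-m}$, so
$\kappa=m-1$.

(iii) Set $\lambda=\big(\int_0^{\pi/2}\cos^{m-2}s\,ds\big)^{-1}$; this symbol
keeps its meaning throughout. The Lorentz cone has
$2\omega=\lambda\int_0^{\pi/4}\sin^{m-2}s\,ds$ and $\beta=2^{1-m/2}$, so
$\kappa\sim\sqrt{\pi m/2}$ as $m\to\infty$.
\end{example}

\begin{definition}[{\bf Inclusion probability}]
For $C,N\in\Kc$, set
$$
  \Pi(C,N)=\mu\{O:\ ON^*\subseteq C\},\qquad
  \rho(C,N)=\frac{\Pi(C,N)}{2\omega(C)\omega(N)}.
$$
\end{definition}

The inclusion $ON^*\subseteq C$ says that $\ip{a}{Ob}\ge 0$ for all $a\in C^*$
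and $b\in N^*$, so it is equivalent to $O^\top C^*\subseteq N$. Since $\mu$ is
invariant under transposition, $\Pi$ and $\rho$ are symmetric. The same
equivalence shows that both sides of (\ref{in:introcone}) vanish if $C$ or $A^*$
has empty interior. Hence (\ref{in:introcone}) amounts to $\rho\le 1$.

The following known facts will be used.
\begin{itemize}
\item[$(\mathfrak P_1)$] Let $m\ge 3$ and $e\in\Usfer$. The measure $\sigma$ is
the law of $\theta\cos s+e\sin s$, where $\theta$ has law $\sigma_e$ and $s$ is
independent of $\theta$, with density $\frac{\lambda}{2}\cos^{m-2}s$ on
$[-\pi/2,\pi/2]$. The only probability measure on $\Usfer\cap e^\perp$ invariant
under the rotations fixing $e$ is $\sigma_e$. Consequently, if $O$ has law $\mu$
and $a\in\Usfer$, then, conditionally on $Oe=\xi$, the vector $O^\top a$ is
distributed as $\ip{a}{\xi}e+\sqrt{1-\ip{a}{\xi}^2}\,\theta$.

\item[$(\mathfrak P_2)$] For $C\in\Kc$ one has $\beta(C)\le 1$. Indeed, by the
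spherical Crofton formula, $\beta(C)$ is the probability that a random great
circle meets $C$ (see \cite[Section 6.5]{SchWei08}).

\item[$(\mathfrak P_3)$] Let $m\ge 3$, let $S_0,S_1\subseteq\Usfer$ be compact,
and let $s\in(0,1)$. The set $S_s$ of points lying at fraction $s$ of a minimizing
geodesic from a point of $S_0$ to a point of $S_1$ satisfies
$\sigma(S_s)\ge\sigma(S_0)^{1-s}\sigma(S_1)^s$. This is the Brunn--Minkowski
inequality under nonnegative Ricci curvature (see \cite{CoMcSc01}).

\item[$(\mathfrak P_4)$] If $h$ is a $1$-Lipschitz function on a Euclidean space
and $\Gamma(y)=\gamma([h\le y])$, then
$\Phi^{-1}(\Gamma(y+t))\ge\Phi^{-1}(\Gamma(y))+t$ for all $t\ge 0$. This is the
Gaussian isoperimetric inequality (see \cite{Bore75}).
\end{itemize}

\begin{remark}[The planar case]\label{rem:plane}
If $m=2$, then $\beta(C)=1$, and the cones $C$ and $N^*$ are angles of amplitude
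$2\pi\omega(C)$ and $\pi\delta(N)$. Therefore
$$
  \Pi(C,N)=\Big(\omega(C)-\frac{\delta(N)}{2}\Big)_+,\qquad
  \rho(C,N)=\Big(1-\frac{\kappa(C)\delta(N)}{1-\delta(N)}\Big)_+
  \le\frac{1}{1+\kappa(C)\delta(N)}.
$$
\end{remark}

\begin{remark}[Polyhedral approximation]\label{rem:approx}
Given $C\in\Kc$, take a dense sequence $(a_i)$ in $C^*\cap\Usfer$ and set
$C_k=\{a_1,\dots,a_k\}^*$. The convex bodies $C_k\cap\Uball$ decrease to
$C\cap\Uball$, so their volumes and surface areas converge. Hence
$\omega(C_k)\to\omega(C)$ and $\beta(C_k)\to\beta(C)$. If $N_k$ is obtained
from $N$ in the same way, the sets $\{O:\ ON_k^*\subseteq C_k\}$ decrease to
$\{O:\ ON^*\subseteq C\}$, and so $\Pi(C_k,N_k)\to\Pi(C,N)$.
\end{remark}

\section{Inclusion inequalities for convex cones}\label{Sect:3}

By Remarks \ref{rem:plane} and \ref{rem:approx}, the inequalities in Proposition
\ref{pro:lower}, Theorem \ref{thm:product} and Theorem \ref{thm:stab} need only
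be proved under the following assumption, which is made in their proofs:
\begin{itemize}
\item[$(\mathfrak A_0)$] $m\ge 3$, and $C,N\in\Kc$ are given by
$C=\{a_1,\dots,a_k\}^*$ and $N=\{b_1,\dots,b_l\}^*$, where each list consists of
distinct unit vectors.
\end{itemize}
In this situation $a_i\ne\pm a_j$ for $i\ne j$, and
\begin{equation}\label{eq:beta}
  \beta(C)=\sum_{i=1}^k\sigma_{a_i}(C).
\end{equation}

\subsection{The lower estimate}

The first estimate is in the spirit of the containment criteria in
\cite{Sant76,Zhan94}. It is obtained by letting $N^*$ grow out of one of its
rays and recording the first contact with $\bd C$.

\begin{proposition}[{\bf Lower estimate}]\label{pro:lower}
For all $C,N\in\Kc$,
$$
  \Pi(C,N)\ge\omega(C)-\tfrac12\beta(C)\delta(N)
  =\omega(C)\big[1-(1+\kappa(C))\delta(N)\big].
$$
\end{proposition}

\begin{proof}
Set $b_j(t)=(1-t)b_1+tb_j$ for $t\in[0,1]$. These vectors are nonzero because
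$N^*$ is pointed. For $a\in\Usfer$, let
$$
  E_a=\Big\{O:\ \ip{a}{Ob_1}>0,\ \min_j\ip{a}{Ob_j}<0\Big\}.
$$
Since $O^\top a$ has law $\sigma$ and $N\subseteq\{b_1\}^*$, one has
$\mu(E_a)=\frac12-\omega(N)=\frac12\delta(N)$.

For $O\in E_a$, let $t_a(O)$ be the first $t$ at which $\min_j\ip{a}{Ob_j(t)}$
vanishes. With this $t$, and with the least index $j$ attaining the minimum, put
$$
  z_a(O)=\frac{Ob_j(t)}{\|b_j(t)\|}\in\Usfer\cap a^\perp.
$$
If a rotation $U$ fixes $a$, then $UE_a=E_a$ and $z_a(UO)=Uz_a(O)$. By
$(\mathfrak P_1)$ it follows that
\begin{equation}\label{eq:contact}
  \mu\{O\in E_a:\ z_a(O)\in C\}=\tfrac12\delta(N)\,\sigma_a(C).
\end{equation}

Suppose now that $Ob_1\in\inte C$ and $ON^*\not\subseteq C$. Then $O\in E_{a_i}$
for at least one $i$. Among such indices choose one with the smallest
$t_{a_i}(O)$. At that time all the vectors $Ob_j(t)$ still belong to $C$, so
$z_{a_i}(O)\in C$. The event $Ob_1\in\inte C$ has probability $\omega(C)$.
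Summing (\ref{eq:contact}) over $a=a_1,\dots,a_k$ and using (\ref{eq:beta}) thus
gives $\omega(C)-\Pi(C,N)\le\frac12\delta(N)\beta(C)$.
\end{proof}

A by-product is the following elementary inequality of isoperimetric type.

\begin{corollary}\label{cor:kappa}
For every $C\in\Kc$,
$$
  0\le\frac{\kappa(C)}{1+\kappa(C)}\le\delta(C)\le\kappa(C).
$$
In particular, $\kappa(C)=0$ if and only if $C$ is a half-space.
\end{corollary}

\begin{proof}
Let $x_1,x_2$ be independent with law $\sigma$, and let $N=\{x_1,x_2\}^*$. The
mean of $\Pi(C,N)$ is $\omega(C)^2$, and the mean of $\delta(N)$ is $1/2$.
Proposition \ref{pro:lower} gives $\beta(C)\ge 4\omega(C)(1-\omega(C))$, that is,
$\kappa(C)\ge\delta(C)$. The middle inequality restates $(\mathfrak P_2)$.
\end{proof}

\subsection{The upper estimate}

Under $(\mathfrak A_0)$, define the \emph{depth} of $x\in C\cap\Usfer$ by
$d(x)=\min_i\arcsin\ip{a_i}{x}$. For $t\in[0,\pi/2]$, set
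$$
  V(t)=\sigma\{x\in C\cap\Usfer:\ d(x)\ge t\},\qquad
  T(t)=\lambda\int_t^{\pi/2}\cos^{m-2}s\,ds.
$$
Thus $V(0)=\omega(C)$ and $T(0)=1$. For a half-space, $V=T/2$.

\begin{lemma}\label{lem:depth}
Under $(\mathfrak A_0)$:
\begin{itemize}
\item[(i)] $V/T$ is nonincreasing on $[0,\pi/2)$;
\item[(ii)] $V(t)\le\omega(C)\exp\big(-(1+\kappa(C))\lambda t\big)$ for all
$t\in[0,\pi/2]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $D_i$ be the set of $x\in C\cap\Usfer$ at which the minimum defining
$d(x)$ is attained at $i$. These sets cover $C\cap\Usfer$ and overlap in null
sets. For $\theta\in\Usfer\cap a_i^\perp$ and $s\in[0,\pi/2)$, the point
$\theta\cos s+a_i\sin s$ belongs to $D_i$ if and only if
\begin{equation}\label{in:cell}
  \ip{a_j}{\theta}\ge(1-\ip{a_i}{a_j})\tan s,\quad\forall j\ne i,
\end{equation}
and in that case its depth is $s$. Let $\chi(s)$ be the sum over $i$ of the
$\sigma_{a_i}$-measures of the sets defined by (\ref{in:cell}). The function
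$\chi$ is nonincreasing. Since $\sigma_{a_i}(a_j^\perp)=0$ for $j\ne i$, formula
(\ref{eq:beta}) gives $\chi(0+)=\beta(C)$. By $(\mathfrak P_1)$,
\begin{equation}\label{eq:V}
  V(t)=\frac{\lambda}{2}\int_t^{\pi/2}\chi(s)\cos^{m-2}s\,ds.
\end{equation}
So $2V(t)/T(t)$ is the mean of $\chi$ over $[t,\pi/2)$ with respect to a fixed
weight, and it does not increase with $t$.

(ii) For $a\in\Usfer$, the geodesic distance from $a$ is geodesically convex on
the open hemisphere centered at $a$. Hence $\arcsin\ip{a}{\cdot}$ is geodesically
concave there, and $d$ is geodesically concave on $\Usfer\cap\inte C$. Applying
$(\mathfrak P_3)$ to superlevel sets of $d$ shows that $V$ is log-concave on
$(0,\pi/2]$, and by continuity on $[0,\pi/2]$. By (\ref{eq:V}), the right
derivative of $\log V$ at $0$ equals
$-\lambda\beta(C)/(2\omega(C))=-(1+\kappa(C))\lambda$. The claim follows because
a concave function lies below its tangent.
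\end{proof}

Next, $N$ is represented as an epigraph, with the center of its largest
inscribed spherical cap as the vertical direction.

\begin{lemma}\label{lem:pole}
Assume $(\mathfrak A_0)$ and suppose that $N$ is not a half-space. There exist
$e\in N^*\cap\Usfer$ and $w_1,\dots,w_l\in e^\perp$ such that
\begin{equation}\label{eq:centred}
  \ell:=\max_j\|w_j\|>0,\qquad 0\in\conv\{w_j:\ \|w_j\|=\ell\},
\end{equation}
and such that, with $h(x)=\max_j\ip{w_j}{x}\ge 0$,
\begin{equation}\label{eq:epi}
  N=\{x+ye:\ x\in e^\perp,\ y\ge h(x)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be the point of least norm in $\conv\{b_1,\dots,b_l\}$. As $N^*$ is
pointed and $l\ge 2$, one has $0<\|v\|<1$. Put $e=v/\|v\|$. Then
$\ip{b_j}{e}\ge\|v\|$ for all $j$, and $v$ is a convex combination of those $b_j$
for which equality holds. Set $w_j=e-b_j/\ip{b_j}{e}$. Since
$\|w_j\|^2=\ip{b_j}{e}^{-2}-1$, the largest norm is positive and occurs at the
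indices of equality. The same convex combination of the corresponding $w_j$ is
$e-v/\|v\|=0$. This proves (\ref{eq:centred}), which implies $h\ge 0$. Finally,
$\ip{b_j}{x+ye}=\ip{b_j}{e}(y-\ip{w_j}{x})$ for $x\in e^\perp$, which gives
(\ref{eq:epi}).
\end{proof}

With these data, let $H(\theta)=\arctan h(\theta)$ for
$\theta\in\Usfer\cap e^\perp$. For $s\in[-\pi/2,\pi/2]$, the point
$\theta\cos s+e\sin s$ lies in $N$ exactly when $s\ge H(\theta)$. Therefore
\begin{equation}\label{eq:omegaN}
  2\omega(N)=\int T(H)\,d\sigma_e.
\end{equation}
The next lemma is the central step. It bounds $\Pi(C,N)$ by an integral of the
same form.

\begin{lemma}\label{lem:compare}
Under the hypotheses of Lemma \ref{lem:pole},
$$
  \Pi(C,N)\le\int V(H)\,d\sigma_e.
$$
\end{lemma}

\begin{proof}
For $\xi\in C\cap\Usfer$, let $a(\xi)$ be the first $a_i$ such that
$\ip{a_i}{\xi}=\sin d(\xi)$. Suppose that $ON^*\subseteq C$. Then $\xi=Oe$ lies
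in $C$, because $e\in N^*$. Moreover $O^\top a(\xi)\in N$, because
$a(\xi)\in C^*$.

The vector $\xi$ has law $\sigma$. By $(\mathfrak P_1)$, conditionally on $\xi$,
the vector $O^\top a(\xi)$ is distributed as $\theta\cos d(\xi)+e\sin d(\xi)$,
with $\theta$ of law $\sigma_e$. This point lies in $N$ if and only if
$H(\theta)\le d(\xi)$. By Fubini's theorem,
$$
  \Pi(C,N)\le\int_{C\cap\Usfer}\sigma_e([H\le d(\xi)])\,d\sigma(\xi)
  =\int V(H)\,d\sigma_e,
$$
as claimed.
\end{proof}

\begin{theorem}[{\bf Product inequality}]\label{thm:product}
For all $C,N\in\Kc$,
$$
  \Pi(C,N)\le 2\,\omega(C)\,\omega(N).
$$
Equality holds if one of the two cones is a half-space.
\end{theorem}

\begin{proof}
If $N$ is a half-space, then $N^*$ is a ray and both sides equal $\omega(C)$.
By symmetry, equality also holds if $C$ is a half-space. In the remaining case,
Lemma \ref{lem:depth}(i) gives $V\le\omega(C)T$, and the assertion follows from
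Lemma \ref{lem:compare} and (\ref{eq:omegaN}).
\end{proof}

\subsection{Dimension-free stability}

The inequality $V(H)\le\omega(C)T(H)$ has a definite margin unless $H$ is small.
To exploit this, one needs a small-ball estimate for $h$. For symmetric convex
sets, estimates of the following kind are due to Lata{\l}a \cite{Lata99}. Here
condition (\ref{eq:centred}) takes the place of symmetry.

\begin{lemma}\label{lem:gauss}
Let $w_1,\dots,w_l$ be vectors of a Euclidean space satisfying
(\ref{eq:centred}), let $h=\max_j\ip{w_j}{\cdot}$, and let
$\Gamma(y)=\gamma([h\le y])$. There exists $M>0$ such that
$$
  \int h\,d\gamma\le 3M\qquad\hbox{and}\qquad
  \Gamma(y)\le 3\,\frac{y}{z}\,\Gamma(z)\quad\hbox{whenever }0<y\le z\le M.
$$
\end{lemma}

\begin{proof}
By scaling, assume that $\ell=1$, so that $h$ is $1$-Lipschitz. The first step is
to show that
\begin{equation}\label{in:small}
  \Gamma(y)\le 2\,\frac{y}{z}\,\Gamma(z)\quad\hbox{whenever }0<y\le z\le 1.
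\end{equation}
Only the case $\epsilon:=y/z\le 1/2$ needs a proof. Write
$$
  K=[h\le z]=\{x:\ \ip{n_i}{x}\le p_i\ \ \forall i\},
$$
where the unit vectors $n_i$ are the distinct directions of the nonzero $w_j$,
and $z/p_i$ is the largest norm of a $w_j$ with direction $n_i$. Thus $p_i\ge z$.
By (\ref{eq:centred}), for every $x$ there is a unit vector $w_j$ with
$\ip{w_j}{x}\ge 0$. Hence
\begin{equation}\label{in:inradius}
  \min_i\,(p_i-\ip{n_i}{x})\le z.
\end{equation}
Let $K_i$ be the part of $K$ where this minimum is attained at $i$. The sets
$K_i$ cover $K$ and overlap in null sets.

Fix a line parallel to $n_i$ and parameterize it by $t=\ip{n_i}{x}$. On this
line, $K_i$ is described by $t\le p_i$ together with lower bounds on $t$, since
$\ip{n_i}{n_j}<1$ for $j\ne i$. By (\ref{in:inradius}), its trace is either empty
or an interval $[a,a+L]$, with $a+L=p_i$, $L\le z\le 1$ and $a\ge 0$.

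The set $[h\le y]=\epsilon K$ is contained in $\{t\le\epsilon p_i\}$. If it meets
the interval, then $a\le\epsilon(a+L)$, so $a\le L\le 1$. The intersection has
length at most $\epsilon(a+L)-a\le\epsilon L$, and hence one-dimensional Gaussian
measure at most $\epsilon L\varphi(a)$. By Jensen's inequality, the whole
interval has measure
$$
  \varphi(a)\int_0^L\exp\Big(-as-\frac{s^2}{2}\Big)ds
  \ge L\varphi(a)\exp\Big(-\frac{aL}{2}-\frac{L^2}{6}\Big)
  \ge\frac{L\varphi(a)}{2}.
$$
Integrating over the lines and summing over $i$ gives (\ref{in:small}).

The function $\Gamma$ is continuous on $(0,\infty)$ and tends to $1$ at infinity.
By (\ref{in:small}), it tends to $0$ at $0$. Choose $M$ with $\Gamma(M)=1/2$.
Then (\ref{in:small}) with $z=1$ shows that $M\ge 1/4$. By $(\mathfrak P_4)$,
$1-\Gamma(M+t)\le\Phi(-t)$ for $t\ge 0$, whence
$$
  \int h\,d\gamma\le M+(2\pi)^{-1/2}\le 3M.
$$

Finally, let $1\le y\le z\le M$. Put $t=z-y$ and write $\Gamma(z)=\Phi(-s)$, with
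$s\ge 0$. Using $(\mathfrak P_4)$, the bound $(1+t)\exp(-t^2/2)\le 3/2$, and
$z/y\le 1+t$, one finds
$$
  \Gamma(y)\le\Phi(-s-t)\le\exp(-t^2/2)\,\Gamma(z)\le\frac32\,\frac{y}{z}\,\Gamma(z).
$$
If $y\le 1\le z\le M$, apply (\ref{in:small}) to the pair $(y,1)$ and the last
inequality to the pair $(1,z)$. All cases are now covered.
\end{proof}

\begin{lemma}\label{lem:sphere}
Under the hypotheses of Lemma \ref{lem:pole}, the function $Z=1-T(H)$ satisfies
$$
  \sigma_e([Z\le u])\le 2\omega(N)\,\frac{240\,u}{\delta(N)}
  \quad\hbox{whenever }0<u\le\frac{\delta(N)}{12}.
$$
\end{lemma}

\begin{proof}
Write $q=2\omega(N)$ and $\delta=\delta(N)$. Apply Lemma \ref{lem:gauss} in
$e^\perp$ and put $z=\min\{M,1\}$. The solid angle of a cone equals its Gaussian
measure, so (\ref{eq:epi}) gives
\begin{align*}
  q&=2\int_0^\infty\Gamma(y)\varphi(y)\,dy\ge 2\Phi(-1)\Gamma(1)\ge\tfrac{3}{10}\Gamma(z),\\
  \delta&=2\int_0^\infty(1-\Gamma(y))\varphi(y)\,dy\le\int h\,d\gamma\le 3M.
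\end{align*}
As $\delta\le 1$, it follows that $\delta\le 3z$. Lemma \ref{lem:gauss} then
yields
\begin{equation}\label{in:Gamma}
  \Gamma(y)\le\frac{30\,qy}{\delta}\quad\hbox{whenever }0<y\le\frac{\delta}{3}.
\end{equation}

Define $t$ by $u=1-T(t)$, so that $[Z\le u]$ is the set of $\theta$ with
$h(\theta)\le\tan t$. The norm of a standard Gaussian vector in $e^\perp$ is
independent of its direction. By Markov's inequality, this norm is at most
$\sqrt{2(m-1)}$ with probability at least $1/2$. Therefore
\begin{equation}\label{in:transfer}
  \sigma_e([Z\le u])\le 2\,\Gamma\big(\sqrt{2(m-1)}\,\tan t\big).
\end{equation}

The function $J(s)=\sigma\{x:\ |\ip{e}{x}|\le s\}$ has derivative
$\lambda(1-s^2)^{(m-3)/2}$, so it is concave on $[0,1]$. Markov's inequality
gives $J(\sqrt{2/m})\ge 1/2$. Hence
\begin{equation}\label{in:J}
  J(s)\ge s\sqrt{m/8}\quad\hbox{for }0\le s\le\sqrt{2/m},
  \qquad\hbox{and so}\qquad\lambda\ge\sqrt{m/8}.
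\end{equation}
Since $J(\sin t)=u\le 1/12$, it follows that $\sin^2t\le 8u^2/m\le 1/m$.
Consequently
$$
  2(m-1)\tan^2t\le 2m\sin^2t\le 16u^2.
$$
By (\ref{in:transfer}) and (\ref{in:Gamma}),
$\sigma_e([Z\le u])\le 2\Gamma(4u)\le 240\,qu/\delta$.
\end{proof}

The main geometric result can now be stated. From here on, $c=10^{-3}$; no
attempt has been made to optimize this value.

\begin{theorem}[{\bf Two-sided stability}]\label{thm:stab}
For every $m\ge 2$ and all $C,N\in\Kc$,
\begin{equation}\label{in:stab}
  1-\frac{\kappa(C)\delta(N)}{1-\delta(N)}\ \le\
  \frac{\Pi(C,N)}{2\omega(C)\omega(N)}\ \le\ \frac{1}{1+c\,\kappa(C)\delta(N)}.
\end{equation}
In particular, equality holds in Theorem \ref{thm:product} only if $C$ or $N$ is
a half-space.
\end{theorem}

\begin{proof}
The left inequality is Proposition \ref{pro:lower} divided by
$\omega(C)(1-\delta(N))$. For the right one, Theorem \ref{thm:product} allows one
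to assume that neither cone is a half-space. Write $\kappa=\kappa(C)$ and
$u_0=\delta(N)/240$. Define $\psi:[0,1)\longrightarrow[0,1]$ by
$$
  \psi(1-T(t))=\frac{V(t)}{\omega(C)T(t)}.
$$
By Lemma \ref{lem:depth}(i), $\psi$ is nonincreasing. Since
$1-T(t)\le\lambda t$, Lemma \ref{lem:depth}(ii) gives
\begin{equation}\label{in:psi}
  \psi(u)\le\frac{\exp(-(1+\kappa)u)}{1-u}\le\exp(-\kappa u+u^2),
  \quad\forall u\in[0,1/2].
\end{equation}
By (\ref{eq:omegaN}), the formula
$$
  \nu(I)=\frac{1}{2\omega(N)}\int_{Z^{-1}(I)}(1-Z)\,d\sigma_e
$$
defines a probability measure on $[0,1)$, and Lemma \ref{lem:compare} reads
$\rho(C,N)\le\int\psi\,d\nu$. Lemma \ref{lem:sphere} gives $\nu([0,u])\le u/u_0$
for $0<u\le u_0$. Thus $\nu$ stochastically dominates the uniform law on
$[0,u_0]$. As $\psi$ is nonincreasing,
\begin{equation}\label{in:mean}
  \rho(C,N)\le\frac{1}{u_0}\int_0^{u_0}\psi(u)\,du.
\end{equation}

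\noindent{\sc case I:} $\kappa(C)\ge\delta(N)/120$.

Here $u_0\le\kappa/2$, so (\ref{in:psi}) gives $\psi(u)\le\exp(-\kappa u/2)$ on
$[0,u_0]$. With $s=\kappa u_0/2$, inequality (\ref{in:mean}) becomes
$$
  \rho(C,N)\le\frac{1-\exp(-s)}{s}\le\frac{1}{1+s/2}
  =\frac{1}{1+\kappa(C)\delta(N)/960}.
$$
The middle step is equivalent to $\tanh(s/2)\le s/2$.

\medskip
\noindent{\sc case II:} $\kappa(C)<\delta(N)/120$.

By Corollary \ref{cor:kappa}, $\kappa(N)\ge\delta(N)>\kappa(C)\ge\delta(C)$. So
case I applies to the pair $(N,C)$, and by symmetry
$\rho(C,N)\le(1+\kappa(N)\delta(C)/960)^{-1}$. The same corollary gives
$$
  \kappa(N)\delta(C)\ge\delta(N)\frac{\kappa(C)}{1+\kappa(C)}
  \ge\frac{120}{121}\,\kappa(C)\delta(N).
$$
Since $960\cdot 121/120<1000$, this proves (\ref{in:stab}).

The last assertion holds because, by Corollary \ref{cor:kappa},
$\kappa(C)\delta(N)>0$ unless one of the cones is a half-space.
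\end{proof}

\begin{remark}
Put $\eta=\kappa(C)\kappa(N)$. Naming the cones so that $\kappa(N)\le\kappa(C)$
and using Corollary \ref{cor:kappa}, one obtains the symmetric estimate
$$
  1-3\eta\le\rho(C,N)\le\Big(1+\frac{c\,\eta}{1+\sqrt\eta}\Big)^{-1}.
$$
Hence, along any sequence of pairs of cones in any dimensions, $\rho\to 1$ if and
only if $\eta\to 0$, while $\eta\to\infty$ forces $\rho\to 0$.
\end{remark}

By Remark \ref{rem:plane}, the left inequality in (\ref{in:stab}) is an equality
in the plane whenever its left side is nonnegative. The next example shows that
the order $1/\kappa(C)$ on the right cannot be improved.

\begin{example}
In $\R^3$, let $C$ be a wedge with vertical edge and dihedral angle
$\alpha<\pi/2$. Let $N=\{b_1,b_2\}^*$, with $b_1,b_2$ orthonormal. Suppose that
$Ob_1\in C$ has latitude $t\ne 0$, and measure longitudes from its meridian.
The vector $Ob_2$ is uniform on the great circle orthogonal to $Ob_1$. On that
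circle, the arc between longitudes $0$ and $s\in[0,\pi/2)$ has length
$\arctan(|\sin t|\tan s)\ge s|\sin t|$, and likewise for negative longitudes.
So $Ob_2\in C$ with conditional probability at least
$\alpha|\sin t|/(2\pi)=\omega(C)|\sin t|$. The mean of $|\sin t|$ over
$C\cap\Usfer$ is $1/2$, whence $\Pi(C,N)\ge\omega(C)^2/2$. As $\omega(N)=1/4$ and
$\beta(C)=1$, this gives
$$
  \rho(C,N)\ge\omega(C)=\frac{1}{2(1+\kappa(C))}.
$$
\end{example}

\begin{remark}[The orthant]
For $C=\R^m_+$, the inclusion $ON^*\subseteq C$ means that all rows of $O$ lie in
$N$. Exchanging two rows shows that its probability is the same on the full
orthogonal group. Changing the signs of the rows then shows that it is $2^{-m}$
times the probability that all rows lie in $N\cup(-N)$. The Brascamp--Lieb
inequality on $\Rot(m)$ in \cite[Proposition 9]{BaCoLeMa11} bounds the latter by
$(2\omega(N))^{m/2}$. For this particular cone, a stronger upper estimate thus
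follows from earlier work. That argument uses the tiling of space by reflected
orthants, and is not available for a general cone.
\end{remark}

Letting the dimension grow yields an inequality for Gaussian orthant
probabilities. For a correlation matrix $\Sigma$, let $p(\Sigma)$ be the
probability that a centered Gaussian vector with covariance $\Sigma$ has only
nonnegative components.

\begin{corollary}
For all correlation matrices $\Sigma_1$ and $\Sigma_2$,
$$
  p(\Sigma_1\otimes\Sigma_2)\le 2\,p(\Sigma_1)\,p(\Sigma_2).
$$
\end{corollary}

\begin{proof}
Let $\Sigma_1$ and $\Sigma_2$ be the Gram matrices of unit vectors $(a_i)$ and
$(b_j)$ in a fixed space $\R^n\subseteq\R^m$. The dual cones of these families
have solid angles $p(\Sigma_1)$ and $p(\Sigma_2)$ for every $m$. By
(\ref{in:introcone}), all the numbers $\sqrt m\,\ip{a_i}{Ob_j}$ are nonnegative
with probability at most $2p(\Sigma_1)p(\Sigma_2)$. As $m\to\infty$, the upper
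left $n\times n$ block of $\sqrt m\,O$ converges in law to a matrix of
independent standard Gaussian entries (see \cite[Chapter 2]{Meck19}). The above
numbers therefore converge jointly to a Gaussian vector with covariance
$\Sigma_1\otimes\Sigma_2$. Its components vanish with probability zero, so the
bound passes to the limit.
\end{proof}

If $\Sigma_1$ has nonnegative entries, this bound can also be derived from
Neeman's noise stability theorem \cite{Neem14} combined with $(\mathfrak P_4)$.
The corollary requires no sign condition on either matrix.

\section{Applications to ideal efficiency in parametric vector optimization}
\label{Sect:4}

This section returns to the problems $(\VOP_O)$, under the following assumptions:
\begin{itemize}
\item[$(\mathfrak A_1)$] the attainable set $Y=g(R)$ is closed and has at least
two points;
\item[$(\mathfrak A_2)$] $C\in\Kc$ is not a half-space.
\end{itemize}

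\begin{remark}\label{rem:degenerate}
The cones excluded by $(\mathfrak A_2)$ satisfy (\ref{in:introideal}) for simple
reasons. If $C$ contains a half-space, then $2\omega(C)\ge 1$. If $C$ lies in a
hyperplane $L$, fix distinct $y,y'\in Y$. Every $O\in\dom\IE$ satisfies
$O(y-y')\in L$, so $\mu(\dom\IE)=0$.
\end{remark}

For $y\in Y$, the cone $N_y=(Y-y)^*\ne\R^m$ consists of the linear scalarizations
that attain their minimum over $Y$ at $y$. Call $y$ a \emph{corner} of $Y$ if
$\inte N_y\ne\varnothing$. For $y\ne y'$ one has
$N_y\cap N_{y'}\subseteq(y-y')^\perp$. Hence there are at most countably many
corners, and their angles $\omega(N_y)$ have sum at most $1$. List these angles as
$$
  \tfrac12\ge\omega_1\ge\omega_2\ge\cdots,
$$
adding zeros if the list is finite, and put $\delta_i=1-2\omega_i$.

\begin{proposition}[{\bf Only corners contribute}]\label{pro:corners}
The set $\dom\IE$ is Borel, and
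$$
  \mu(\dom\IE)=\sum_{y\ \mathrm{corner\ of}\ Y}\Pi(C,N_y).
$$
\end{proposition}

\begin{proof}
For $y\in Y$, consider the closed set
$$
  P_y=\{O:\ O(Y-y)\subseteq C\}=\{O:\ O^\top C^*\subseteq N_y\}.
$$
Then $\dom\IE=\bigcup_{y\in Y}P_y$. This union is the projection of a closed
subset of $\Rot(m)\times\R^m$, so it is a countable union of compact sets. If
$y\ne y'$ and $O\in P_y\cap P_{y'}$, then $O(y-y')$ lies in the proper subspace
$C\cap(-C)$. Hence $\mu(P_y\cap P_{y'})=0$. For a corner $y$, one has
$\mu(P_y)=\Pi(C,N_y)$. It remains to show that the Borel set $Q$, obtained from
$\dom\IE$ by removing the sets $P_y$ of all corners, is null.

If $\xi\in N_y$, then $y$ is a supergradient at $\xi$ of the concave, positively
homogeneous function $\inf_{y'\in Y}\ip{\cdot}{y'}$. The boundary of the domain
of this function is null, and the function is differentiable almost everywhere in
the interior of its domain. So $\sigma$-almost every $\xi$ lies in $N_y$ for at
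most one $y$.

By $(\mathfrak A_2)$, $C^*$ contains linearly independent unit vectors $a$ and
$a'$. Fix $\xi$ as above and condition on $O^\top a=\xi$. The event $O\in Q$ can
occur only if $\xi\in N_y$ for a point $y$, determined by $\xi$, which is not a
corner. In that case $N_y$ lies in a hyperplane $L$ through $0$ and $\xi$, and
$O\in Q$ forces $O^\top a'\in L$. For $m=2$ this is impossible. For $m\ge 3$ it
has conditional probability zero, by $(\mathfrak P_1)$ applied to $O^\top$ and to
its inverse: the component of $O^\top a'$ orthogonal to $\xi$ is nonzero, and its
direction is invariant in law under the rotations fixing $\xi$, hence has law
$\sigma_\xi$. Thus $\mu(Q)=0$.
\end{proof}

The following theorem answers the question posed in the Introduction.

\begin{theorem}[{\bf Probability of ideal solvability}]\label{thm:ideal}
Under $(\mathfrak A_1)$ and $(\mathfrak A_2)$, with $\kappa=\kappa(C)$,
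\begin{equation}\label{in:ideal}
  \sum_{i=1}^2\big(1-(1+\kappa)\delta_i\big)_+\ \le\
  \frac{\mu(\dom\IE)}{\omega(C)}\ \le\ \sum_{i=1}^2\frac{1}{1+c\,\kappa\,\delta_i}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\mu(\dom\IE)\le 2\omega(C)$, with equality if and only if $Y$ is a
compact subset of a line;
\item[(ii)] if $\omega(C)\le 1/4$ and $\Delta=1-\omega_1-\omega_2$, then
$$
  \frac{c}{3}\min\{1,\kappa\Delta\}\ \le\ 1-\frac{\mu(\dom\IE)}{2\omega(C)}
  \ \le\ 3\min\{1,\kappa\Delta\}.
$$
\end{itemize}
\end{theorem}

\begin{proof}
For the left inequality in (\ref{in:ideal}), keep in Proposition
\ref{pro:corners} only the corners with angles $\omega_1$ and $\omega_2$, and
apply Proposition \ref{pro:lower}. A missing corner has $\delta_i=1$ and
contributes zero.

For the right inequality, put $r_i=(1+c\kappa\delta_i)^{-1}$, so that
$r_1\ge r_2\ge\cdots$. Proposition \ref{pro:corners} and Theorem \ref{thm:stab}
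give
$$
  \frac{\mu(\dom\IE)}{2\omega(C)}\le\sum_i\omega_ir_i
  \le\omega_1r_1+(1-\omega_1)r_2\le\frac{r_1+r_2}{2},
$$
where the last step uses $\omega_1\le 1/2$.

(i) The bound follows from (\ref{in:ideal}). Since $\kappa>0$, equality forces
$\delta_1=\delta_2=0$. There are then two distinct corners $y,y'$ such that $N_y$
and $N_{y'}$ are half-spaces. So $Y$ lies on a ray issuing from $y$ and on a ray
issuing from $y'$, and hence in the segment $[y,y']$. Conversely, if $Y$ is a
compact subset of a line, its two extreme points give $\delta_1=\delta_2=0$, and
both bounds in (\ref{in:ideal}) equal $2$.

(ii) One has $\Delta=(\delta_1+\delta_2)/2\le\delta_2$. By (\ref{in:ideal}),
$$
  \frac12\,\frac{c\kappa\Delta}{1+c\kappa\Delta}
  \le 1-\frac{\mu(\dom\IE)}{2\omega(C)}\le\min\{1,(1+\kappa)\Delta\}.
$$
The left side is at least $\frac{c}{3}\min\{1,\kappa\Delta\}$. On the right,
$1+\kappa\le 3\kappa$, because $\kappa\ge\delta(C)\ge 1/2$.
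\end{proof}

The number $\Delta$ is the probability that a random linear scalarization is
minimized at neither of the two sharpest corners of $Y$. Assertion (ii) thus
separates the data: the order enters only through $\kappa$, and the objective and
constraints only through $\Delta$. Its hypothesis holds whenever $C^*$ contains
two orthogonal nonzero vectors. This covers the orthant, the Lorentz cone and the
positive semidefinite cone. When $\kappa\Delta$ is large, the theorem bounds
$\mu(\dom\IE)$ from above but does not determine its order of magnitude.

\begin{example}
For the triangle of \cite[Example 4.2]{Uder24}, one has $\omega(C)=1/4$,
$\kappa=1$ and $\delta_1=\delta_2=1/4$. The left inequality in (\ref{in:ideal})
gives $\mu(\dom\IE)\ge 1/4$, which is the exact value. By (i), no other objective
or feasible region satisfying $(\mathfrak A_1)$ can raise it above $1/2$. More
generally, for the problems $(\VOP_O)$, global ideal solvability in the sense of
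\cite[Proposition 4.1]{Uder24} is impossible on every parameter set of measure
greater than $2\omega(C)$.
\end{example}

For compact $Y$, near-extremality has a metric consequence. Define the relative
thickness of $Y$ by
$$
  \vartheta(Y)=\frac{1}{\diam Y}\,\inf_L\,\max_{y\in Y}\dist(y,L),
$$
where $L$ ranges over the affine lines of $\R^m$.

\begin{corollary}[{\bf Near-extremal problems are thin}]\label{cor:thin}
If $Y$ is compact, then
$$
  \mu(\dom\IE)\le\frac{2\omega(C)}{1+c\,\kappa(C)\vartheta(Y)/\pi}.
$$
On the other hand, for every $\vartheta\in(0,1/4]$ there is a triangle $Y$ with
$\vartheta(Y)=\vartheta$ and
$$
  \mu(\dom\IE)\ge 2\omega(C)\Big(1-\frac{4}{\pi}(1+\kappa(C))\vartheta\Big).
$$
\end{corollary}

\begin{proof}
Assume $\vartheta(Y)>0$, let $y$ be a corner, and take $y_1\in Y\setminus\{y\}$.
Some $y_2\in Y$ is at distance at least $\vartheta(Y)\diam Y$ from the line
through $y$ and $y_1$. The angle $\alpha$ between $y_1-y$ and $y_2-y$ therefore
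satisfies $\alpha\ge\sin\alpha\ge\vartheta(Y)$. Since
$N_y\subseteq\{y_1-y,y_2-y\}^*$, Example \ref{ex:cones}(i) gives
$\delta(N_y)\ge\vartheta(Y)/\pi$. The first claim follows from (\ref{in:ideal}).

An isosceles triangle with base angles $\alpha\le\pi/4$ has
$\delta_1=\delta_2=\alpha/\pi$ and $\vartheta(Y)=\frac14\tan\alpha\ge\alpha/4$.
The second claim follows from (\ref{in:ideal}) as well.
\end{proof}

In view of Example \ref{ex:cones}, the critical thickness is of order $1/m$ for
the componentwise order and of order $1/\sqrt m$ for the Lorentz order.

Since $C$ need not be pointed, Theorem \ref{thm:ideal} also covers arbitrary
linear criteria on a rotating feasible region.

\begin{corollary}[{\bf Linear criteria}]
Let $c_1,\dots,c_k\in\R^n$ be nonzero vectors, not all parallel, and let
$R\subseteq\R^n$ be a closed set with at least two points. The probability that
the functions $\ip{c_i}{\cdot}$ have a common minimizer on a uniformly rotated
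copy of $R$ is at most the probability that a uniform hyperplane through the
origin leaves all the $c_i$ on one side. Segments attain this bound.
\end{corollary}

\begin{proof}
Take $m=n$, $g(x)=x$ and $C=\{c_1,\dots,c_k\}^*$. The two probabilities are
$\mu(\dom\IE)$ and $2\omega(C)$. Apply Theorem \ref{thm:ideal}(i), or Remark
\ref{rem:degenerate} if $\inte C=\varnothing$.
\end{proof}

The last application concerns stability. For $r\in(0,1)$, let $P(r)$ be the set
of rotations $O$ such that the problem of $C$-minimizing $\Lambda g$ over $R$ has
an ideal efficient solution for every $m\times m$ matrix $\Lambda$ with
$\|\Lambda-O\|\le r$. The solution is allowed to depend on $\Lambda$. Consider
the closed, convex cone
$$
  C^{(r)}=\{z:\ z+r\|z\|\Uball\subseteq C\}
  =\{z:\ \ip{a}{z}\ge r\|z\|\ \ \forall a\in C^*\cap\Usfer\}.
$$

\begin{corollary}[{\bf Radius of ideal solvability}]
Let $m\ge 3$ and let $C$ be pointed. For every $r\in(0,1)$,
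$$
  \mu(P(r))\le 2\,\sigma(C^{(r)})
  \le 2\,\omega(C)\exp\Big(-(1+\kappa(C))\,r\sqrt{m/8}\Big).
$$
If $Y$ is a compact subset of a line, the first inequality is an equality for
all $r$.
\end{corollary}

\begin{proof}
The ball $W=\{\Lambda:\ \|\Lambda-O\|\le r\}$ is a compact, connected set of
invertible matrices. The closed sets
$W_y=\{\Lambda\in W:\ \Lambda(Y-y)\subseteq C\}$, $y\in Y$, are pairwise disjoint
because $C$ is pointed. If $\Lambda\in W_y$, then $N_y$ contains
$\Lambda^\top C^*$, which has nonempty interior. So only countably many $W_y$ are
nonempty.

By Sierpi\'nski's theorem, a compact, connected Hausdorff space is not a union of
countably many pairwise disjoint closed sets at least two of which are nonempty
(see \cite[Theorem 6.1.27]{Enge89}). Hence $O\in P(r)$ if and only if $W=W_y$ for
some $y$. As $\{\Lambda z:\ \Lambda\in W\}=Oz+r\|z\|\Uball$, this means that
$O(Y-y)\subseteq C^{(r)}$. Thus $P(r)$ is the domain of ideal solvability for the
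pointed cone $C^{(r)}$. The first inequality and the statement on equality follow
from Theorem \ref{thm:ideal}(i) and Remark \ref{rem:degenerate}.

If $C$ is polyhedral, then $\sigma(C^{(r)})=V(\arcsin r)$, and the second
inequality follows from Lemma \ref{lem:depth}(ii) and (\ref{in:J}). For a general
$C$, apply this to the cones $C_k\supseteq C$ of Remark \ref{rem:approx}, use
$C^{(r)}\subseteq C_k^{(r)}$, and let $k\to\infty$.
\end{proof}

\end{document}
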